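\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\esssup}{\mathop{\mathrm{esssup}}}
\newcommand{\essinf}{\mathop{\mathrm{essinf}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\tr}{\mathrm{tr}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Penalization and the selection of Nash equilibrium payoffs\\ for stochastic differential games with reflection}
\author{Claude}
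\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\ We ask which Nash equilibrium payoffs of a two-player stochastic differential game with reflection are limits of Nash equilibrium payoffs of the penalized games. We assume the Isaacs condition, smooth obstacles, and bounded coefficients which are Lipschitz in space and $\frac12$-H\"older in time. Every limit then belongs to a set $\cS$ defined by individual rationality and by an inequality of Lewy--Stampacchia type for the reflecting processes. This set can be a single point while the Nash equilibrium payoffs fill a triangle. If each terminal payoff either equals the obstacle or is uniformly above it, then $\cS$ is the exact limit in two senses. The penalized payoff sets converge to $\cS$ when the players are given rewards and sanctions which vanish slowly enough. They also converge to $\cS$ with no modification for Baire generic generators, provided each player has a control coordinate which does not act on the state. An example shows that convergence does not hold for all generators.

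\section{Introduction}

El Karoui, Kapoudjian, Pardoux, Peng and Quenez \cite{EKPPQ} obtained the solution of a reflected backward stochastic differential equation (RBSDE) as a limit of ordinary BSDEs, in which the constraint $Y\ge h$ is replaced by the penalty $n(Y-h)^-$. The penalized equation has a meaning of its own. It describes an agent who may stop only at the jumps of a Poisson process of rate $n$; see Dupuis and Wang \cite{DW} and Liang \cite{Liang}. For zero-sum games with reflection, Buckdahn and Li \cite{BL2011} proved that the values of the penalized games converge to the value of the reflected game.

In a nonzero-sum game the role of the value is played by the set of Nash equilibrium payoffs. Buckdahn, Cardaliaguet and Rainer \cite{BCR} characterized this set by individual rationality: along the play, the continuation payoff of each player must dominate the value $W_j$ which he can guarantee. Lin \cite{L2012} extended this to payoffs given by BSDEs, a class which contains the penalized games. For payoffs given by RBSDEs, Lin \cite{L2013} proved that individual rationality is sufficient and that Nash equilibrium payoffs exist; see \cite{L2015} for two barriers. Feinstein, Rudloff and Zhang \cite{FRZ} studied the stability of sets of equilibrium payoffs in games without reflection.

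Our aim is to find the nonzero-sum counterpart of the convergence theorem of Buckdahn and Li. To our knowledge this question has not been considered. Let $\cN$ and $\cN_n$ be the sets of Nash equilibrium payoffs of the reflected game and of the $n$-th penalized game. The payoff functionals differ by $O(1/n)$, so limit points of $\cN_n$ belong to $\cN$. It turns out that most of $\cN$ may be lost, including payoffs produced by the criterion of \cite{L2013}. In Example \ref{ex1}, $\cN$ is a triangle and $\cN_n$ converges to the vertex which is worst for both players. A gap persists under all small perturbations of the generators.

The reason is a condition on the reflecting processes $K^j$. Where the obstacle is active, the penalized payoff and the penalized value both lie within $O(1/n)$ of it. Individual rationality compares these two small distances, and after multiplication by $n$ it becomes
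\begin{equation}\label{LS}
dK^j_s\le \gamma_j^-(s,X_s)\,ds,\qquad \gamma_j=\partial_th_j+H_j(t,x,h_j,Dh_j,D^2h_j).
\end{equation}
Here $h_j$ is the obstacle and $H_j$ the Isaacs Hamiltonian of player $j$. For an obstacle problem, an inequality of this form is the estimate of Lewy and Stampacchia \cite{LS}, and it holds automatically. In a game it restricts the controls. Penalization thus acts as an equilibrium refinement in the spirit of Selten \cite{Selten}: a player who may fail to stop still cares about what happens after he meant to stop.

Let $\cS$ be the set of payoffs reached by controls which satisfy individual rationality and (\ref{LS}) asymptotically. We work with bounded Lipschitz coefficients, $\frac12$-H\"older in time, under the Isaacs condition. The diffusion may be controlled and degenerate, and the generators may be nonlinear in $(y,z)$. Unlike \cite{L2013}, we need smooth obstacles, since $\gamma_j$ involves their derivatives. We first prove that all limit points of $\cN_n$ belong to $\cS$ (Theorem \ref{upper}). This remains true under vanishing perturbations of the generators, and for $e^{-nT}$-equilibria, where $T$ is the horizon. The exponent $T$ is optimal. In particular $\cS$ is nonempty, which for our data sharpens the existence theorem of \cite{L2013}.

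For the converse we assume that each terminal payoff equals the obstacle or is uniformly above it. If each player may raise or lower the running payoff of the other by $\delta_n$, where $\delta_n\to0$ and $n\delta_n^4\to\infty$, then the penalized payoff sets converge to $\cS$ in the Hausdorff distance (Theorem \ref{conv}). If each player has a control coordinate which does not act on the state, then $\cN_n\to\cS$ for a residual set of generators (Theorem \ref{generic}). Some qualification of this kind is needed, since $\cN_n$ may oscillate forever (Example \ref{ex3}). The difficulty in the converse is that individual rationality has to be checked at the scale $1/n$, also near the free boundary, about whose regularity nothing is assumed.

Section 2 contains estimates for penalized equations. Section 3 describes the games and the set $\cS$. In Section 4 we estimate the solutions of the penalized Isaacs equations at the scale $1/n$. The main results and the examples are in Section 5, and the proof of Theorem \ref{lower} occupies Section 6.

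\section{Preliminaries}

Let $B$ be a $d$-dimensional Brownian motion on the Wiener space over $[0,T]$, with augmented filtration $\mathbb F=(\mathcal F_s)$. We write $y^-=\max(-y,0)$, and $\|\cdot\|$ for the supremum norm. Let $\xi\ge0$ be bounded and $\mathcal F_T$-measurable, and let $g(s,y,z)$ be progressively measurable and $L$-Lipschitz in $(y,z)$. We consider
\begin{equation}\label{bsde}
Y_s=\xi+\int_s^Tg(r,Y_r,Z_r)\,dr+K_T-K_s-\int_s^TZ_r\,dB_r .
\end{equation}
In the \emph{reflected} equation, $Y\ge0$, $K$ is continuous and nondecreasing, $K_0=0$ and $\int_0^TY\,dK=0$. In the \emph{$n$-penalized} equation, whose solution is denoted by $(Y^n,Z^n,K^n)$, we have $K^n_s=\int_0^sn(Y^n_r)^-dr$. By \cite[Section 6]{EKPPQ}, $Y^n\uparrow Y$ and $\E\sup_s|K^n_s-K_s|^2\to0$. We regard the reflected equation as the case $n=\infty$.

A square integrable It\^o process with $-dy_s=a_s\,ds-z_s\,dB_s$ is a subsolution of the penalized equation if $y_T\le\xi$ and $a_s\le g(s,y_s,z_s)+ny_s^-$. By the comparison theorem for BSDEs it lies below $Y^n$. Supersolutions are defined by the reverse inequalities. The following estimates are standard, and we include the proof.

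\begin{lemma}\label{stab}
Let $g,g'$ be generators bounded by $M$, with $|g-g'|\le\eta$. Let $(Y,Z,K)$ solve the reflected equation for $g$, and let $(Y',Z',K')$ solve the $n$-penalized equation for $g'$, where $1\le n\le\infty$. Then $0\le dK'_s\le M\,ds$, and
\[
|Y'_s|+\E\int_0^T|Z'_r|^2dr\le C,\qquad |Y'_s-Y_s|+\E\sup_r|K'_r-K_r|^2\le C\Big(\eta+\frac1n\Big),
\]
where $C$ depends only on $L,M,T$ and $\|\xi\|$.
\end{lemma}

\begin{proof}
It suffices to treat $n<\infty$ and $\eta\le 2M$. The constant $-M/n$ is a subsolution, so $n(Y')^-\le M$. The drift of $Y'$ is therefore bounded, which gives the first estimate.

Let $Y^n$ be the penalized solution for $g$. The process $Y^n_s+\frac Mne^{L(T-s)}$ is nonnegative and is a supersolution of every penalized equation for $g$. Hence $0\le Y-Y^n\le Me^{LT}/n$. The processes $Y^n_s\pm\eta(e^{L(T-s)}-1)/L$ are a supersolution and a subsolution of the equation for $Y'$. This bounds $|Y'-Y|$.

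The drift of $Y'-Y$ is bounded by $4M$, so It\^o's formula gives $\E\int_0^T|Z'-Z|^2ds\le8MT\|Y'-Y\|$. The estimate for $K'-K$ now follows from (\ref{bsde}) and Doob's inequality.
\end{proof}

\section{Stochastic differential games with reflection and their penalization}

Let $U,V$ be compact metric spaces. Controls $u,v$ are progressively measurable processes with values in $U,V$. The state solves
\[
dX_s=b(s,X_s,u_s,v_s)\,ds+\sigma(s,X_s,u_s,v_s)\,dB_s,\qquad X_t=x\in\R^m .
\]
Player $j\in\{1,2\}$ maximizes $J_j(t,x;u,v)=Y^j_t$, where $(Y^j,Z^j,K^j)$ solves the RBSDE with terminal value $\Phi_j(X_T)$, generator $f_j(s,X_s,y,z,u_s,v_s)$ and lower obstacle $h_j(s,X_s)$. In the \emph{$n$-penalized game} he maximizes $J^n_j(t,x;u,v)=Y^{j,n}_t$, where $Y^{j,n}$ solves the BSDE with the same terminal value and the generator $f_j+n(y-h_j)^-$. Put
\[
\mathcal H_j(t,x,y,p,P,u,v)=\tfrac12\tr(\sigma\sigma^TP)+b\cdot p+f_j(t,x,y,\sigma^Tp,u,v),
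\]
with $b,\sigma$ evaluated at $(t,x,u,v)$. The following assumptions are in force throughout.

\begin{description}
\item[(H1)] The functions $b,\sigma,f_j,\Phi_j$ are bounded and continuous. They are Lipschitz in $(x,y,z)$ and $\frac12$-H\"older in $t$, with a constant $L$ independent of the other variables.
\item[(H2)] $h_j\in C^{1,2}$ and $h_j(T,\cdot)\le\Phi_j$. The functions $h_j,\partial_th_j,Dh_j,D^2h_j$ are bounded, Lipschitz in $x$ and $\frac12$-H\"older in $t$, uniformly.
\item[(H3)] (Isaacs condition A of \cite{L2013}.)
\[
H_1:=\sup_u\inf_v\mathcal H_1=\inf_v\sup_u\mathcal H_1,\qquad H_2:=\sup_v\inf_u\mathcal H_2=\inf_u\sup_v\mathcal H_2 .
\]
\end{description}
The next assumption is used only where it is mentioned.
\begin{description}
\item[(H4)] For each $j$, either $\Phi_j=h_j(T,\cdot)$ or $\inf_x(\Phi_j(x)-h_j(T,x))>0$.
\end{description}

The players use nonanticipative strategies with delay, $\alpha:v\mapsto u$ and $\beta:u\mapsto v$, as defined in \cite{L2012,L2013}. We need three of their properties. Constant maps are strategies. If two controls agree up to a stopping time, so do their images under a strategy. Each pair $(\alpha,\beta)$ has a unique \emph{outcome} $(u,v)$ with $\alpha(v)=u$ and $\beta(u)=v$, which defines its payoffs. The values are
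\[
W_1(t,x)=\esssup_\alpha\essinf_\beta J_1(t,x;\alpha,\beta),\qquad W_2(t,x)=\esssup_\beta\essinf_\alpha J_2(t,x;\alpha,\beta),
\]
and $W^n_j$ is defined in the same way from $J^n_j$. In citations of \cite{L2012,L2013} we use the numbering of the arXiv versions.

\begin{proposition}[{\cite[Sections 3 and 4]{L2013}; see also \cite{BL2008,BL2011}}]\label{pde}
The functions $W_j$ and $W^n_j$ are deterministic, bounded and continuous, and equal $\Phi_j$ at time $T$. They are viscosity solutions of
\begin{align}
\min\{W_j-h_j,\ -\partial_tW_j-H_j(t,x,W_j,DW_j,D^2W_j)\}&=0,\label{obst}\\
-\partial_tW^n_j-H_j(t,x,W^n_j,DW^n_j,D^2W^n_j)-n(W^n_j-h_j)^-&=0.\label{pen}
\end{align}
Both equations satisfy the comparison principle for bounded sub- and supersolutions. Moreover,
\begin{equation}\label{reg}
|W_j(t,x)-W_j(t',x')|\le C(|t-t'|^{1/2}+|x-x'|).
\end{equation}
\end{proposition}

The penalized game is covered by these results, as a reflected game whose obstacle is never reached. The time estimate in \cite{L2013} carries a factor $1+|x|$, which can be dropped because our assumptions are invariant under translations in $x$.

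From now on the games start at a fixed point $(0,x_0)$, which we omit from the notation. A pair of strategies is an \emph{$\varepsilon$-equilibrium} if neither player can gain more than $\varepsilon$ by changing his strategy.

\begin{definition}
For $\varepsilon\ge0$, let $\cN^\varepsilon_n$ be the set of $e\in\R^2$ such that, for every $\eta>0$, the $n$-penalized game has an $(\varepsilon+\eta)$-equilibrium with payoff within $\eta$ of $e$. The elements of $\cN_n:=\cN^0_n$ are the \emph{Nash equilibrium payoffs} of that game. The set $\cN$ of Nash equilibrium payoffs of the reflected game is defined in the same way.
\end{definition}

\begin{proposition}[{\cite[Theorems 3.16 and 3.20, Lemma 3.18]{L2012}}]\label{lin}
Fix $n<\infty$.
\begin{enumerate}
\item[(i)] $\cN_n$ is nonempty.
\item[(ii)] Suppose that, along a sequence of pairs of controls, $J^n\to e$ and $\sup_s\E(W^n_j(s,X_s)-Y^{j,n}_s)^+\to0$ for $j=1,2$. Then $e\in\cN_n$.
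\item[(iii)] Given a control $u$, a time $s$ and $\eta>0$, there is a strategy $\bar\alpha$ such that, for every control $v$, we have $\bar\alpha(v)=u$ on $[0,s]$, and $Y^{1,n}_s\ge W^n_1(s,X_s)-\eta$ under $(\bar\alpha(v),v)$. The symmetric statement holds for player 2.
\end{enumerate}
\end{proposition}

The generators in \cite{L2012} are bounded. By Lemma \ref{stab} and the reduction at the end of this section, the penalty can be truncated without changing any payoff. The Isaacs condition enters \cite{L2012} through the equality of the upper and lower values of each player, and this holds under (H3) by \cite[Section 4]{L2013}.

We come to the set which will be the limit. With $\gamma_j$ as in (\ref{LS}), define
\begin{align*}
\sD_j(u,v)&=\sup_{0\le s\le T}\E\big(W_j(s,X_s)-Y^j_s\big)^+,\\
\sR_j(u,v)&=\E\sup_{0\le s\le s'\le T}\Big(K^j_{s'}-K^j_s-\int_s^{s'}\gamma_j^-(r,X_r)\,dr\Big).
\end{align*}
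Both quantities are nonnegative and involve only the reflected game. The second vanishes exactly when (\ref{LS}) holds.

\begin{definition}
Let $\cI$ be the set of limits of $J(u^k,v^k)$ along sequences of controls with $\sD_j(u^k,v^k)\to0$ for $j=1,2$. Let $\cS$ be the set of limits along sequences for which, in addition, $\sR_j(u^k,v^k)\to0$ for $j=1,2$.
\end{definition}

The criterion of \cite[Theorem 5.5]{L2013} says that $\cI\subset\cN$. Thus $\cS\subset\cI\subset\cN$. When the pair $f=(f_1,f_2)$ varies, we write $\cS(f)$, $\cN_n(f)$ and so on.

\begin{remark}
Let $G_j=\partial_th_j+\mathcal H_j(t,x,h_j,Dh_j,D^2h_j,u,v)$. By \cite[Proposition 4.2]{EKPPQ}, every pair of controls satisfies $dK^j_s\le G_j^-(s,X_s,u_s,v_s)\,ds$. Since $\gamma_1^-=\inf_u\sup_vG_1^-$, and symmetrically for player 2, condition (\ref{LS}) asks that the push on each player stay below the bound which he can secure alone. If the $G_j$ do not depend on the controls, then $\cS=\cI$.
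\end{remark}

\noindent{\bf Reduction to zero obstacles.} By It\^o's formula, $Y^j_s-h_j(s,X_s)$ solves an RBSDE with obstacle $0$, the same process $K^j$, terminal function $\Phi_j-h_j(T,\cdot)$ and generator
\[
\partial_th_j+\tfrac12\tr(\sigma\sigma^TD^2h_j)+b\cdot Dh_j+f_j(t,x,y+h_j,z+\sigma^TDh_j,u,v).
\]
The penalized equations transform in the same way. This change preserves (H1), with a larger $L$, as well as (H3), (H4), $\gamma_j$, $\sD_j$, $\sR_j$ and the distance between generators. It translates all payoffs by the same vector. In the proofs we therefore assume
\[
h_j=0,\qquad \Phi_j\ge0,\qquad \gamma_j(t,x)=H_j(t,x,0,0,0).
\]
We put $M=\|f\|+3$. Unless we say otherwise, constants $C$ depend only on the data of the game.

\begin{lemma}\label{usc}
Let $f^k$ satisfy (H1), with a common constant, and (H3), and let $\|f^k-f\|\to0$. If $e^k\in\cS(f^k)$ and $e^k\to e$, then $e\in\cS(f)$. In particular $\cS(f)$ is compact.
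\end{lemma}

\begin{proof}
In the game $f^k$ choose controls for which $|J-e^k|$, $\sD_j$ and $\sR_j$ are at most $1/k$. Now replace $f^k$ by $f$. By Lemma \ref{stab}, the changes in $Y^j$ and $W_j$ tend to zero uniformly, and the supremum of the change in $K^j$ tends to zero in $L^2$. The change in $\gamma_j$ is at most $\|f^k-f\|$. Hence the same controls show that $e\in\cS(f)$.
\end{proof}

\section{First order estimates for the penalized Isaacs equations}

In this section we fix a player and drop the index $j$. The function $\gamma^-$ is bounded, Lipschitz in $x$ and $\frac12$-H\"older in $t$. For $0<\epsilon\le1$, mollification at scales of order $\epsilon$ in $x$ and $\epsilon^2$ in $t$ gives a smooth $q_\epsilon\ge0$ with
\begin{equation}\label{moll}
|q_\epsilon-\gamma^-|\le\epsilon,\qquad |q_\epsilon|+|Dq_\epsilon|\le C,\qquad |\partial_tq_\epsilon|+|D^2q_\epsilon|\le C/\epsilon .
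\end{equation}
We begin with the penalized form of the Lewy--Stampacchia estimate.

\begin{lemma}\label{lemLS}
Let $f'$ satisfy (H1), (H3) and $\|f'-f\|\le\eta\le1$, and let $w'$ be its $n$-penalized value. Then, for large $n$,
\[
n(w')^-\le\gamma^-+\eta+Cn^{-1/2}.
\]
\end{lemma}

\begin{proof}
Let $H'$ be the Hamiltonian for $f'$, and put $\varphi=-(q_\epsilon+\eta+2\epsilon)/n$. By (\ref{moll}),
\[
\partial_t\varphi+H'(t,x,\varphi,D\varphi,D^2\varphi)+n\varphi^-\ \ge\ \gamma+q_\epsilon+2\epsilon-\frac C{n\epsilon}\ \ge\ \epsilon-\frac C{n\epsilon}.
\]
For $\epsilon=(C/n)^{1/2}$ the function $\varphi$ is a subsolution, and $\varphi(T,\cdot)\le\Phi$. Hence $w'\ge\varphi$.
\end{proof}

We next prove a matching upper bound, valid after the generator has been lowered slightly. For the rest of this section we assume (H4), take $0<\delta\le1$, and let $w$ be the $n$-penalized value for the generator $f-\delta$. Thus $w\le W$ and, in the viscosity sense,
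\begin{equation}\label{weq}
-\partial_tw-H(t,x,w,Dw,D^2w)+\delta-nw^-=0 .
\end{equation}

If $\Phi=0$, put $T_0=T$. If $\inf\Phi>0$, put $\kappa=\frac12\inf\Phi$ and fix $T_0\in(0,T)$ with $M(T-T_0)\le\kappa$. In the second case every reflected or penalized solution whose generator is bounded by $M$ is at least $\kappa$ on $[T_0,T]$. Neither the reflection nor the penalty acts there. Linearizing the difference of the BSDEs with generators $f$ and $f-\delta$, we obtain in this case
\begin{equation}\label{gap}
\kappa\le w(T_0,\cdot)\le W(T_0,\cdot)-c_1\delta,\qquad c_1=(T-T_0)e^{-LT}.
\end{equation}
In both cases we set
\[
\chi(t)=\big(1-e^{-n(T_0-t)}\big)^+,\qquad\text{so that }\chi'=-n(1-\chi)\text{ on }[0,T_0).
\]

The following lemma replaces any knowledge of the free boundary. It compares $w$ with translates of $W$, as in the sliding method of Berestycki and Nirenberg \cite{BN}.

\begin{lemma}\label{slide}
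There is $c>0$, independent of $n$ and $\delta$, such that for $0<r\le c\delta$,
\[
w(t,x)\le(1-r)W(t',x')\quad\text{whenever }\ 0\le t'\le t\le T_0,\ \ t-t'\le r^2,\ \ |x-x'|\le r .
\]
\end{lemma}

\begin{proof}
We take $c\le\frac12$ with $c^2<T_0$. Fix $s\in[0,r^2]$ and put $\theta=1-r$. Choose a smooth $\psi_1\ge0$ on $\R^m$ with $\psi_1(\xi)=0$ for $|\xi|\le1$ and $\psi_1(\xi)=|\xi|$ for $|\xi|\ge2$. Then $\psi(\xi)=r\psi_1(\xi/r)$ satisfies
\begin{equation}\label{psi}
|\xi|+r\le\psi(\xi)+3r,\qquad |D\psi|\le C,\qquad |D^2\psi(\xi)|\le\frac C{|\xi|+r}.
\end{equation}
There is a constant $A\ge1$ such that, for small $c$ and all $x,x'$,
\begin{equation}\label{term}
w(T_0,x)-\theta W(T_0-s,x')\le A\psi(x-x').
\end{equation}
If $\Phi=0$, the left side is nonpositive. Otherwise (\ref{reg}) and (\ref{gap}) bound it by $A(|x-x'|+r)-c_1\delta$, and it suffices that $3Ac\le c_1$.

Suppose that $w(t,x)>\theta W(t-s,x')$ for some $t\in[s,T_0]$ and $|x-x'|\le r$. By continuity we may take $t>s$. Let $E(t)=e^{\lambda(T_0-t)}$, with $\lambda>0$ to be chosen, and $\langle x\rangle=(1+|x|^2)^{1/2}$. For small $\epsilon>0$,
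\[
\mu:=\sup_{s<t\le T_0,\ x,x'\in\R^m}\Big\{\frac{w(t,x)-\theta W(t-s,x')}{E(t)}-A\psi(x-x')-\epsilon\langle x\rangle-\frac\epsilon{t-s}\Big\}>0 .
\]
The supremum is attained at a point $(t,x,x')$, and $t<T_0$ by (\ref{term}). At this point $w(t,x)-\theta W(t-s,x')-\Psi$ attains its maximum $0$, where
\[
\Psi=E(t)\Big(A\psi(x-x')+\epsilon\langle x\rangle+\frac\epsilon{t-s}+\mu\Big).
\]
In particular $w(t,x)\ge\Psi>0$, so the penalty in (\ref{weq}) vanishes there.

Put $\xi=x-x'$, $p'=EA\,D\psi(\xi)$ and $p=p'+E\epsilon D\langle x\rangle$. By \cite[Theorem 8.3]{CIL}, there are $(a,p,P)$ in the closed parabolic superjet of $w$ at $(t,x)$ and $(a',p',P')$ in the closed parabolic subjet of $\theta W(\cdot-s,\cdot)$ at $(t,x')$ such that
\[
a-a'=\partial_t\Psi\le-\lambda\Psi,\qquad \begin{pmatrix}P&0\\0&-P'\end{pmatrix}\le D^2_{(x,x')}\Psi+\epsilon\,\mathrm{Id} .
\]
We use that $w$ is a subsolution of (\ref{weq}) and that $W$ is a supersolution of (\ref{obst}). Subtracting the two inequalities gives
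\begin{equation}\label{diff}
\delta+\lambda\Psi\le H(t,x,w,p,P)-\theta H\big(t-s,x',W,p'/\theta,P'/\theta\big),
\end{equation}
where $w=w(t,x)$ and $W=W(t-s,x')$.

Fix $(u,v)$. Let $b,\sigma$ denote the coefficients at $(t,x,u,v)$, and $b',\sigma'$ those at $(t-s,x',u,v)$. They differ by at most $L(|\xi|+r)$. The matrix inequality and (\ref{psi}) give
\begin{align*}
\tr(\sigma\sigma^TP-\sigma'\sigma'^TP')&\le CEA|\sigma-\sigma'|^2|D^2\psi(\xi)|+CE\epsilon\le CEA(|\xi|+r)+CE\epsilon,\\
|b\cdot p-b'\cdot p'|+|\sigma^Tp-\sigma'^Tp'/\theta|&\le CEA(|\xi|+r)+CE\epsilon .
\end{align*}
Also $|w-W|=|\Psi-rW|\le\Psi+Cr$. Consequently
\[
f(t,x,w,\sigma^Tp,u,v)-\theta f(t-s,x',W,\sigma'^Tp'/\theta,u,v)\le L\Psi+CEA(|\xi|+r)+CE\epsilon .
\]
By (\ref{psi}), $EA(|\xi|+r)+E\epsilon\le\Psi+3EAr$. All these bounds are uniform in $(u,v)$, so the right side of (\ref{diff}) is at most $C_1(\Psi+EAr)$. The constant $C_1$ does not depend on $\lambda,n,\delta,r,s,\epsilon$. With $\lambda=C_1$ we obtain $\delta\le C_1Ae^{C_1T}c\,\delta$, which is false for small $c$.
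\end{proof}

\begin{proposition}\label{key}
There is a constant $C_*$ such that, if $n\delta^4\ge C_*$, then
\begin{equation}\label{keyineq}
w(t,x)\le W(t,x)-\frac{\chi(t)}n\Big(\gamma^-(t,x)+\frac\delta2\Big)\qquad\text{on }[0,T]\times\R^m .
\end{equation}
\end{proposition}

\begin{proof}
Since $w\le W$, we need only consider a point $(\bar t,\bar x)$ with $\bar t<T_0$. Put $k=\gamma^-(\bar t,\bar x)+\delta/2\le M$ and $r=c\delta$, with $c$ as in Lemma \ref{slide}. We shall decrease $c$ once more and then choose $C_*$.

\emph{Case 1: $\gamma(\bar t,\bar x)\ge0$.} Let $\ell=\delta\chi/(2n)$. For $n\ge L$ we have $-\ell'+n\ell+L\ell\le\delta$. Take any controls and let $Y\ge0$ be the reflected solution. Since $n(Y-\ell)^-\le n\ell$, the process $Y-\ell$ is a supersolution of the $n$-penalized equation for $f-\delta$. Hence $w\le W-\ell$, which is (\ref{keyineq}) at $(\bar t,\bar x)$.

\emph{Case 2: $W(\bar t,\bar x)\ge M/(rn)$.} Lemma \ref{slide} gives $w\le(1-r)W\le W-M/n$ at $(\bar t,\bar x)$.

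\emph{Case 3: $\gamma(\bar t,\bar x)<0$ and $W(\bar t,\bar x)<M/(rn)$.} By Lemma \ref{slide}, $w\le M/(rn)$ on the whole cylinder
\[
Q=\{(t,x):\ \bar t\le t\le(\bar t+r^2)\wedge T_0,\ |x-\bar x|\le r\}.
\]
We use a quadratic barrier, as in the usual nondegeneracy argument for obstacle problems \cite{Caf}:
\[
\varphi(t,x)=-\frac kn\chi(t)+r\big(|x-\bar x|^2+t-\bar t\,\big).
\]
In $Q$ we have $\partial_t\varphi=k(1-\chi)+r$ and $n\varphi^-\le k\chi$. Therefore
\[
\partial_t\varphi+H(t,x,\varphi,D\varphi,D^2\varphi)-\delta+n\varphi^-\le k+\gamma(\bar t,\bar x)-\delta+C\Big(r+\frac1n\Big)=-\frac\delta2+C\Big(r+\frac1n\Big).
\]
This is negative if $c$ is small and $C_*$ is large. So $\varphi$ is a strict classical supersolution of (\ref{weq}) in $Q$.

Where $|x-\bar x|=r$ or $t=\bar t+r^2$, we have $\varphi\ge r^3-M/n\ge M/(rn)\ge w$, provided $nr^4\ge2M$. If $\Phi=0$ and $Q$ reaches the time $T_0=T$, then $\varphi\ge0=w$ at that time. If $\inf\Phi>0$, then $M/(rn)<\kappa$ for large $C_*$, and by (\ref{gap}) the cylinder does not reach $T_0$. The maximum principle yields $w\le\varphi$ in $Q$. Thus $w(\bar t,\bar x)\le-k\chi(\bar t)/n$, and (\ref{keyineq}) follows from $W\ge0$.
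\end{proof}

\section{Limits of Nash equilibrium payoffs}

By Lemma \ref{stab}, an $\varepsilon$-equilibrium of the reflected or of the $n$-penalized game is an $(\varepsilon+C/n)$-equilibrium of the other. Hence $\cN_n^{\varepsilon_n}\to\cN$ whenever $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$. We are concerned with $\varepsilon_n=0$ and, more generally, with tolerances $\varepsilon_n\ge0$ such that
\begin{equation}\label{tol}
\limsup_{n\to\infty}\frac1n\log\varepsilon_n\le-T .
\end{equation}
We start with a quantitative form of the necessity part of \cite[Theorem 3.16]{L2012}.

\begin{lemma}\label{dev}
Along the outcome of an $\varepsilon$-equilibrium of the $n$-penalized game, the process $\Delta^j_s=(W^n_j(s,X_s)-Y^{j,n}_s)^+$ satisfies
\[
\Big(\E\sqrt{\Delta^j_s}\Big)^2\le e^{(n+L+L^2)s}\,\varepsilon,\qquad 0\le s\le T,\quad j=1,2 .
\]
\end{lemma}

\begin{proof}
We take $j=1$. Let $(\alpha,\beta)$ be the equilibrium and $(u,v)$ its outcome. For $\eta>0$, take $\bar\alpha$ from Proposition \ref{lin}(iii), and let $(\bar u,\bar v)$ be the outcome of $(\bar\alpha,\beta)$. The two outcomes agree on $[0,s]$. Let $y$ and $\bar y$ be the corresponding penalized solutions for player 1.

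Put $A=\{\bar y_s>y_s\}\in\mathcal F_s$, and let $u'$ equal $\bar u$ on $A$ and $u$ on $A^c$. Nonanticipativity at the stopping times $T1_A+s1_{A^c}$ and $s1_A+T1_{A^c}$ shows that $\beta(u')$ equals $\bar v$ on $A$ and $v$ on $A^c$. The solution $y'$ for $(u',\beta(u'))$ therefore satisfies
\[
y'_s-y_s=(\bar y_s-y_s)^+\ge(\Delta^1_s-\eta)^+ .
\]
On $[0,s]$ the processes $y$ and $y'$ solve BSDEs with the same generator. Linearizing their difference, we get
\[
\varepsilon\ge y'_0-y_0\ge e^{-(n+L)s}\,\E\big[\mathcal E_s(\Delta^1_s-\eta)^+\big],
\]
where $\mathcal E$ is the stochastic exponential of a Brownian integral whose integrand is bounded by $L$. Since $\E[\mathcal E_s^{-1}]\le e^{L^2s}$, we conclude by the Cauchy--Schwarz inequality, letting $\eta\downarrow0$.
\end{proof}

Our first main result says that penalization can only select payoffs in $\cS$.

\begin{theorem}\label{upper}
Assume (H1)--(H3) and (\ref{tol}). Let $f^n$ satisfy (H1), with a common constant, and (H3), and let $\|f^n-f\|\to0$. Then $\cS(f)$ is nonempty and compact, and
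\[
\sup\big\{\mathrm{dist}(e,\cS(f)):\ e\in\cN_n^{\varepsilon_n}(f^n)\big\}\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
The sets $\cN_n^{\varepsilon_n}(f^n)$ are nonempty and uniformly bounded, and $\cS(f)$ is compact by Lemma \ref{usc}. It suffices to show that $e\in\cS(f)$ whenever $e^n\in\cN_n^{\varepsilon_n}(f^n)$ and $e^n\to e$ along a subsequence.

Put $\varepsilon'_n=\varepsilon_n+e^{-nT}$. By (\ref{tol}), $ne^{ns}\varepsilon'_n\to0$ for every $s<T$. Choose an $\varepsilon'_n$-equilibrium of the $n$-penalized game for $f^n$ with payoff within $1/n$ of $e^n$, and let $(u^n,v^n)$ be its outcome. Fix a player. Along this outcome, let $X^n$ be the state, $(y^n,K^n)$ the penalized solution for $f^n$, and $(Y,K)$ the reflected solution for $f$, which also depends on $n$. Let $w^n$ be the penalized value for $f^n$. By Lemma \ref{stab},
\begin{equation}\label{close}
\|y^n-Y\|+\|w^n-W\|+\E\sup_s|K^n_s-K_s|\longrightarrow0 .
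\end{equation}
In particular $J(u^n,v^n)\to e$.

The processes $\Delta^n_s=(w^n(s,X^n_s)-y^n_s)^+$ are uniformly bounded. By Lemma \ref{dev}, $\E\sqrt{n\Delta^n_s}\to0$ uniformly on compact subsets of $[0,T)$. Near the terminal time, both $W(s,X^n_s)$ and $Y_s$ are within $C\sqrt{T-s}$ of $\Phi(X^n_s)$. With (\ref{close}), this gives $\sD(u^n,v^n)\to0$.

The density $k^n_s=n(y^n_s)^-$ of $K^n$ is at most $M$. By Lemma \ref{lemLS},
\[
k^n_s\le n\,w^n(s,X^n_s)^-+n\Delta^n_s\le\gamma^-(s,X^n_s)+n\Delta^n_s+o(1),
\]
with a deterministic $o(1)$ independent of $s$. Hence
\[
\sR(u^n,v^n)\le2\,\E\sup_s|K^n_s-K_s|+\int_0^T\E\min(M,n\Delta^n_s)\,ds+o(1).
\]
The right side tends to zero by (\ref{close}) and dominated convergence. Thus $e\in\cS(f)$.
\end{proof}

The second main result is a converse. Every point of $\cS$ is close to a penalized equilibrium payoff as soon as the players can reward and punish each other a little more. Its proof is given in Section 6.

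\begin{theorem}\label{lower}
Assume (H1)--(H4). There are constants $C,C_*$ with the following property. Let $0<\delta\le1$. Consider a second game satisfying (H1)--(H3), with the same $\Phi_j$ and $h_j$, and with control sets $U',V'$, coefficients $b',\sigma',f'$ and Hamiltonians $H'_j$. Suppose that
\begin{enumerate}
\item[(a)] $H'_j\le H_j-\delta$ for $j=1,2$;
\item[(b)] there are Borel maps $\iota_1:U\to U'$ and $\iota_2:V\to V'$ such that, for all $u,v$ and $j=1,2$,
\[
(b',\sigma')(\cdot,\iota_1u,\iota_2v)=(b,\sigma)(\cdot,u,v),\qquad \delta\le f'_j(\cdot,\iota_1u,\iota_2v)-f_j(\cdot,u,v)\le3\delta .
\]
\end{enumerate}
Then $\mathrm{dist}(e,\cN_n(f'))\le C\delta$ for all $e\in\cS(f)$ and all $n\ge C_*\delta^{-4}$.
\end{theorem}

We deduce two convergence theorems. For the first, enlarge the control sets to $U\times[-1,1]$ and $V\times[-1,1]$, with new coordinates $\xi$ and $\zeta$. Keep the dynamics, and put
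\[
f^\delta_1=f_1+\delta\zeta,\qquad f^\delta_2=f_2+\delta\xi .
\]

\begin{theorem}\label{conv}
Assume (H1)--(H4) and (\ref{tol}). If $\delta_n>0$, $\delta_n\to0$ and $n\delta_n^4\to\infty$, then $\cN_n^{\varepsilon_n}(f^{\delta_n})\to\cS(f)$ in the Hausdorff distance.
\end{theorem}

\begin{proof}
The game $f^\delta$ satisfies (H3) with Hamiltonians $H_j-\delta$. For $\delta=0$ the functions $W_j$ and $\gamma_j$ are those of the original game, so $\cS(f^0)=\cS(f)$. Theorem \ref{upper}, applied on the enlarged control sets, gives one half of the convergence. The other half follows from $\cN_n\subset\cN_n^{\varepsilon_n}$ and Theorem \ref{lower} with $\iota_1u=(u,1)$ and $\iota_2v=(v,1)$.
\end{proof}

We do not know whether the condition $n\delta_n^4\to\infty$ is sharp.

In the second convergence theorem the game is not modified. Suppose that
\begin{description}
\item[(H5)] $U=U_0\times[0,1]$ and $V=V_0\times[0,1]$, and $b,\sigma$ do not depend on the two coordinates in $[0,1]$.
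\end{description}
Fix $b,\sigma,\Phi_j,h_j$ and $L$. Let $\mathfrak F$ be the set of pairs $f$ which satisfy (H1) with the constant $L$ and (H3), and which are continuous in $(u,v)$ uniformly with respect to all variables. These properties pass to uniform limits, so $\mathfrak F$ is a complete metric space for the supremum norm.

\begin{theorem}\label{generic}
Assume (H1)--(H5). For all $f$ in a dense $G_\delta$ subset of $\mathfrak F$, we have $\cN_n(f)\to\cS(f)$ in the Hausdorff distance. For these $f$, the same is true of $\cN_n^{\varepsilon_n}(f)$ under (\ref{tol}).
\end{theorem}

\begin{proof}
We combine upper semicontinuity with Baire's theorem, in the manner of Fort \cite{Fort}. For $\epsilon>0$, let $O_\epsilon$ be the interior of the set of $f'\in\mathfrak F$ such that, for all large $n$, every point of $\cS(f')$ is within $2\epsilon$ of $\cN_n(f')$. By Theorem \ref{upper}, the conclusions hold on $\bigcap_kO_{1/k}$. It remains to show that $O_\epsilon$ is dense.

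Let $f\in\mathfrak F$, and let $C$ be its constant in Theorem \ref{lower}. By Lemma \ref{usc}, every sufficiently small $\delta>0$ has the following properties: $C\delta\le\epsilon$, and every point of $\cS(f')$ is within $\epsilon$ of $\cS(f)$ whenever $\|f'-f\|\le3\delta$.

Divide $[0,1]$ into $N$ equal intervals. Map each interval $[a,a']$ onto $[a,a']\times[-1,1]$ by a Peano curve from $(a,0)$ to $(a',0)$. This gives a continuous surjection $\pi=(\pi_1,\pi_2):[0,1]\to[0,1]\times[-1,1]$ with $|\pi_1(\xi)-\xi|\le1/N$. For $u=(u_0,\xi)$ and $v=(v_0,\zeta)$, write $\hat u=(u_0,\pi_1(\xi))$ and $\hat v=(v_0,\pi_1(\zeta))$, and set
\[
\hat f_1(\cdot,u,v)=f_1(\cdot,\hat u,\hat v)+2\delta\pi_2(\zeta),\qquad \hat f_2(\cdot,u,v)=f_2(\cdot,\hat u,\hat v)+2\delta\pi_2(\xi).
\]
Since $\pi$ is onto and (H5) holds, $\hat f$ satisfies (H3) with Hamiltonians $H_j-2\delta$. Thus $\hat f\in\mathfrak F$, and $\|\hat f-f\|\le5\delta/2$ for large $N$.

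The map $\iota(\xi)=\min\pi^{-1}(\{(\xi,1)\})$ is lower semicontinuous, hence Borel. Let $\iota_1,\iota_2$ act by $\iota$ on the last coordinate. Then $\hat f_j(\cdot,\iota_1u,\iota_2v)=f_j(\cdot,u,v)+2\delta$. Every $f'\in\mathfrak F$ with $\|f'-\hat f\|<\delta/2$ therefore satisfies conditions (a) and (b) of Theorem \ref{lower}, and $\|f'-f\|\le3\delta$. So this ball lies in $O_\epsilon$. Since $\delta$ can be arbitrarily small, $O_\epsilon$ is dense.
\end{proof}

We close the section with three examples. In all of them $m=d=1$, $x_0=0$, $U=V=[0,1]$ and $h_j=\Phi_j=0$, and (H1)--(H4) hold.

\begin{example}[Only the worst equilibrium payoff survives]\label{ex1}
Let $b=0$, $\sigma=1$, $0<a<1$ and
\[
f_1=-a+v-u,\qquad f_2=-a+u-v .
\]
Then $J_j=\sup_\tau\E\int_0^\tau f_j\,ds$, the supremum being over stopping times, and $\gamma_j=-a$. We claim that
\[
\cN=\cI=\mathcal T:=\{e:\ e_1,e_2\ge0,\ e_1+e_2\le(1-a)T\},\qquad \cS=\{(0,0)\}.
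\]
We have $W_j=0$, because the opponent can play $0$. So $\sD_j$ vanishes identically, and $\cN=\cI$ is the closure of the set of all payoffs. This set lies in $\mathcal T$, since $f_11_{\{s<\tau_1\}}+f_21_{\{s<\tau_2\}}\le1-a$ for all $\tau_1,\tau_2$. The constant controls $(0,0)$, $(0,1)$ and $(1,0)$ give the three vertices. Choosing among them at a small time $\eta$, according to the value of $B_\eta$, gives any convex combination up to $O(\eta)$. On the other hand,
\[
0\le J_j=\E\int_0^Tf_j\,ds+\E K^j_T\le\E\int_0^T(f_j+a)\,ds+\sR_j .
\]
Adding these inequalities gives $J_1+J_2\le\sR_1+\sR_2$, which proves the claim. By Theorem \ref{upper}, $\cN_n\to\{(0,0)\}$.

Now let $f'$ satisfy (H1), (H3) and $\|f'-f\|\le\eta\le a$. The values are still zero, and each payoff changes by at most $\eta T$. So $\cN(f')=\cI(f')$ is within $2\eta T$ of $\mathcal T$ in the Hausdorff distance. The last computation gives $e_1+e_2\le4\eta T$ on $\cS(f')$. Thus $\cS\ne\cN$ on a nonempty open set of generators. Here (H5) holds with $U_0,V_0$ reduced to points, so Theorem \ref{generic} applies.
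\end{example}

\begin{example}[The exponent in (\ref{tol}) is optimal]\label{ex2}
Let $0<\theta<T$. Take the preceding game with $a<1-\theta/T$, and the constant strategies $u=0$ and $v=1_{[\theta,T]}$. In the penalized game, $u=0$ is a best reply by the comparison theorem. Against $u=0$, any control $v'$ gives $Y^{2,n}\le0$, and hence
\[
J^n_2(0,v')=-\E\int_0^Te^{-ns}(a+v'_s)\,ds .
\]
So $(u,v)$ is an $e^{-\theta n}$-equilibrium. Its payoff tends to $(T-\theta-aT,0)$, which is not in $\cS$.
\end{example}

\begin{example}[The sets $\cN_n$ need not converge]\label{ex3}
Let $T=2$, $\sigma=0$ and $b=\nu(s)u$, where $\nu\ge0$ is smooth, supported in $[0,1]$ and has integral $1$. Let $\phi=0$ on $[0,1]$ and $\phi(1+r)=r\sin\log r$ for $0<r\le1$. Put
\[
f_1=-1+\phi(s)\min(x^+,1),\qquad f_2=\nu(s)u .
\]
For all controls we have $Y^1=0$, $dK^1=\gamma_1^-ds$ and $K^2=0$, while $W_1=W_2=0$. Hence $\cS=\{0\}\times[0,1]$. In the penalized game,
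\[
J^n_1=-\frac{1-e^{-2n}}n+a_n\E X_1,\qquad J^n_2=\E X_1,\qquad a_n=\int_1^2e^{-ns}\phi(s)\,ds .
\]
Player 2 has no influence. So $\cN_n$ is a single point with second coordinate $1$ if $a_n>0$, and a single point with second coordinate $0$ if $a_n<0$. With Euler's Gamma function,
\[
n^2e^na_n=\mathrm{Im}\big(\Gamma(2+i)\,n^{-i}\big)+o(1),
\]
so both signs occur infinitely often. The example is unchanged if idle coordinates are added to $U$ and $V$ to obtain (H5). Therefore one cannot take $\delta_n=0$ in Theorem \ref{conv}, and Theorem \ref{generic} does not hold for all $f\in\mathfrak F$.
\end{example}

\section{Proof of Theorem \ref{lower}}

Conditions (a) and (b) are preserved by the reduction to zero obstacles. Let $e\in\cS(f)$, and choose controls $(u^k,v^k)$ such that
\[
J(u^k,v^k)\to e,\qquad \sD_j(u^k,v^k)\to0,\qquad \sR_j(u^k,v^k)\to0,\qquad j=1,2 .
\]
We fix $\delta$ and $n$ with $n\delta^4\ge C_*$, where $C_*\ge1$ is at least the constant of Proposition \ref{key} and will be increased below. Only $k$ tends to infinity. We shall show that the controls $(\iota_1u^k,\iota_2v^k)$ satisfy the criterion of Proposition \ref{lin}(ii) in the second game.

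Fix a player, and drop $j$ and $k$ from the notation. Let $X$ be the state and $(Y,Z,K)$ the reflected solution under $(u^k,v^k)$. We abbreviate $f(s,X_s,y,z,u^k_s,v^k_s)$ to $f(y,z)$. Let $\overline Y$ be the $n$-penalized solution for the generator $f+\delta$. We take $w$, $T_0$ and $\chi$ from Section 4, and $q=q_{\delta/4}$ from (\ref{moll}). Functions of $(t,x)$ are evaluated at $(s,X_s)$. Put
\[
\underline Y=Y-\frac{\chi q}n,\qquad \underline Z=Z-\frac\chi n\sigma^TDq .
\]
Since $q\le\gamma^-+\delta/2$, Proposition \ref{key} gives
\begin{equation}\label{wbound}
w\le W-\frac{\chi q}n=\underline Y+(W-Y).
\end{equation}
The main point is to show that $\underline Y$ is asymptotically below $\overline Y$.

\medskip
\noindent\emph{Step 1. Localization of the bound on $K$.} Put
\[
\Xi_s=K_s-\int_0^s\gamma^-\,dr,\qquad \rho_s=\Xi_s-\min_{r\le s}\Xi_r .
\]
The paths of $\rho$ are nonnegative and $2M$-Lipschitz. We have $d\Xi\le d\rho$ and $\E\sup_s\rho_s=\sR(u^k,v^k)\to0$. Let $\vartheta:\R\to[0,1]$ be smooth, with $\vartheta(0)=1$ and $\vartheta(y)=0$ for $|y|\ge\delta/(4n)$. Since $K$ increases only on $\{Y=0\}$,
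\begin{equation}\label{loc}
dK=\vartheta(Y)\,dK\le\vartheta(Y)\gamma^-\,ds+dI,\qquad I_s:=\int_0^s\vartheta(Y_r)\,d\rho_r .
\end{equation}
Integration by parts gives
\[
I_s=\vartheta(Y_s)\rho_s+\int_0^s\rho\,\vartheta'(Y)\big(f(Y,Z)\,dr+dK-Z\,dB\big)-\frac12\int_0^s\rho\,\vartheta''(Y)|Z|^2dr .
\]
The function $\vartheta$ does not depend on $k$, and $\E\int_0^T|Z|^2dr\le C$ by Lemma \ref{stab}. Hence $\sup_s\rho_s\int_0^T|Z|^2dr\to0$ in probability. The finite variation terms, and the quadratic variation of the stochastic integral, therefore tend to zero in probability. So does $\sup_s|I_s|$. As $|I|\le2MT$, we conclude that
\begin{equation}\label{Ito0}
\E\sup_s|I_s|^2\longrightarrow0\qquad(k\to\infty).
\end{equation}

\medskip
\noindent\emph{Step 2. A subsolution.} Let $\widetilde Y$ solve the BSDE with terminal value $\Phi(X_T)$ and generator
\[
f(y,z)+\delta+ny^-+\dot I_s .
\]
We claim that $\underline Y\le\widetilde Y$. We have $\underline Y_T=\Phi(X_T)$ and $-d\underline Y=a\,ds-\underline Z\,dB$, where, for $s<T_0$,
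\[
a=f(Y,Z)+\dot K-(1-\chi)q+\frac\chi n\Big(\partial_tq+b\cdot Dq+\tfrac12\tr(\sigma\sigma^TD^2q)\Big).
\]
By (\ref{moll}), the last term and $|f(Y,Z)-f(\underline Y,\underline Z)|$ are together at most $C/(n\delta)$. This is at most $\delta/2$ if $C_*$ is large. With (\ref{loc}) we get
\[
a\le f(\underline Y,\underline Z)+\dot I+\frac\delta2+\big[\vartheta(Y)\gamma^--(1-\chi)q\big].
\]
If $\vartheta(Y)=0$, the bracket is nonpositive. Otherwise $nY\le\delta/4$, and the bracket is at most
\[
\chi q+\frac\delta4=n(Y-\underline Y)+\frac\delta4\le n\underline Y^-+\frac\delta2 .
\]
In both cases $a\le f(\underline Y,\underline Z)+\delta+n\underline Y^-+\dot I$.

If $T_0<T$, take $C_*$ so large that $\delta/(4n)\le\kappa$. On $[T_0,T]$ we then have $\underline Y=Y\ge\kappa$ and $\dot K=\dot I=0$, so the same inequality holds there. The comparison theorem proves the claim.

\medskip
\noindent\emph{Step 3. Passage to the limit in $k$.} The process $\widetilde Y+I$ solves the BSDE with terminal value $\Phi(X_T)+I_T$ and generator $f(y-I_s,z)+\delta+n(y-I_s)^-$. This generator differs from that of $\overline Y$ by at most $(n+L)|I_s|$. The standard stability estimate for BSDEs gives
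\[
\E\sup_s|\widetilde Y_s-\overline Y_s|^2\le C_n\,\E\sup_s|I_s|^2,
\]
where $C_n$ depends on $n$ but not on $k$. From (\ref{wbound}), (\ref{Ito0}) and Step 2 we obtain
\begin{equation}\label{IR}
\sup_s\E\big(w(s,X_s)-\overline Y_s\big)^+\le\sD(u^k,v^k)+\E\sup_s|\widetilde Y_s-\overline Y_s|\longrightarrow0 .
\end{equation}

\medskip
\noindent\emph{Step 4. Conclusion.} In the second game, let $w'$ be the $n$-penalized value of our player, and let $Y'$ be his penalized solution under $(\iota_1u^k,\iota_2v^k)$. By (a), $w'$ is a viscosity subsolution of (\ref{weq}), so $w'\le w$. By (b), the state is again $X$, and $Y'\ge\overline Y$. Thus (\ref{IR}) yields
\[
\sup_s\E\big(w'(s,X_s)-Y'_s\big)^+\longrightarrow0
\]
for both players. Along a subsequence the penalized payoffs of these controls converge to a point $e'$, and $e'\in\cN_n(f')$ by Proposition \ref{lin}(ii).

Finally, by (b), $Y'$ lies between the $n$-penalized solutions for $f+\delta$ and $f+3\delta$. Lemma \ref{stab} gives $|Y'_0-Y_0|\le C(\delta+1/n)$, and $1/n\le\delta$. Hence $|e'-e|\le C\delta$, with a constant which depends only on the first game. \qed

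\end{document}
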